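# The exact exponent of the suboptimality gap in integral E-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an E-optimal design problem with integer data, $n$ parameters and trace at most $T$. Hendrych, Besançon and Pokutta showed that a nonsingular suboptimal design misses the optimum by at least $T^{-(n^2-1)}$, and derived a smoothing parameter from this bound. We prove that the exponent cannot be improved in any dimension: for every fixed $n\ge2$ and $T\to\infty$, some instances have gap $T^{-(n^2-1)+o(1)}$. When the characteristic polynomials of the two designs have a greatest common divisor of degree $d\le n/2$, the known exponent $n^2-nd-1$ can be replaced by $(n-d)^2-1$, and by nothing smaller. The instances come from a counting argument that combines a bound on 2-torsion in class groups with a large sieve. The same argument shows that, for fixed $n\ge3$, symmetric integer matrices with entries bounded by $H$ have $H^{n(n+1)/2-o(1)}$ distinct characteristic polynomials.

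## 1 Introduction

We consider the design problem

$$
\begin{aligned}
\max\;& g(\mathbf x)=\lambda_{\min}(M(\mathbf x)),\qquad M(\mathbf x)=C+\sum_{i=1}^m x_i\mathbf m_i\mathbf m_i^\top\\
\text{s.t. }& \sum_{i=1}^m x_i=N,\qquad \mathbf x\in\{0,1\}^m,
\end{aligned}\tag{1}
$$

where $\mathbf m_i\in\mathbb Z^n$ and $C$ is a positive semidefinite integer matrix. The case $C=0$ is E-optimal design. The *trace bound* of an instance is $\operatorname{Tr}C$ plus the sum of the $N$ largest values $\|\mathbf m_i\|^2$.

Hendrych, Besançon and Pokutta [10] solve (1) by branch-and-bound, replacing $g$ with its entropic smoothing

$$
g_\mu(\mathbf x)=-\mu\log\Big(\frac1n\sum_{i=1}^n e^{-\lambda_i(M(\mathbf x))/\mu}\Big),\qquad g\le g_\mu\le g+\mu\log n. \tag{2}
$$

Their analysis of integral instances rests on a separation bound [10, Section 5]. Suppose the trace bound is at most $T$. Let $\mathbf x^*$ be optimal, and let $\mathbf y$ be a non-optimal design with $M(\mathbf y)\succ0$. Let $d$ be the degree of the greatest common divisor of the characteristic polynomials of $M(\mathbf x^*)$ and $M(\mathbf y)$. Then

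$$
g(\mathbf x^*)-g(\mathbf y)\ \ge\ T^{-(n^2-nd-1)}. \tag{3}
$$

This leads them to a smoothing parameter of order $T^{-(n^2-1)}/\log n$.

The proof of (3) uses only that the eigenvalues are algebraic integers whose conjugates lie in $(0,T]$. One might therefore hope to lower the exponent by exploiting the symmetry of the matrices, the cardinality constraint or the optimality of $\mathbf x^*$. For $d=0$ we show that this is impossible.

Section 2 states the main theorem and its consequence for smoothing. Section 3 reduces the theorem to finding two symmetric integer matrices with very close smallest eigenvalues. Section 4 gives the existence result that supplies them. All proofs and supporting lemmas are in Appendix A.

**Contributions.** For every fixed $n\ge2$ and $0\le d\le n/2$, we determine the optimal exponent in (3) as $T\to\infty$. It equals $(n-d)^2-1$, already for $C=0$. The main tool applies, for $n\ge3$, to two families of polynomials with well-separated real roots. Almost every member that meets two local conditions becomes the characteristic polynomial of a symmetric integer matrix after a small rescaling of its roots. All results are unconditional.

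**Related work.** Perturbing a polynomial by a high power of one of its tiny roots is the idea behind Mignotte's examples [13], and our polynomials are of this type. Abrams, Landau, Pommersheim and Srivastava [1] used Mignotte's polynomials to build nonsymmetric integer matrices of height $H$ with eigenvalue gap $H^{-n^2/16+o(n^2)}$. The symmetric examples they survey have exponent linear in $n$, and they leave the symmetric case open. They also ask for the number of characteristic polynomials and eigenvalues, with or without symmetry. Mérai and Shparlinski [12] obtained a lower bound of order $H^{(n-1)^2/4}$ for odd $n\ge5$, using nonsymmetric matrices.

Constructing symmetric matrices from scaled trace forms is classical [2, 8]. Hanselka [9] does so over $\mathbb R[t]$ by showing that the different is a square in the narrow class group. Over $\mathbb Z$ this can fail. Elgamal [7] recently realized $p^4$ as a characteristic polynomial when $p$ is monic, totally real, has large discriminant and defines a field with no intermediate subfields. Repeating the eigenvalues in this way would cost a factor of about 16 in our exponent.

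We encode 2-torsion ideal classes by pairs of symmetric matrices, following Wood [18]. Such pairs were counted by Bhargava and Gross [3] and by Siad [17]. We need the thin family of polynomials whose roots are units, whose cubic case was studied by Shankar, Siad and Swaminathan [16]. Our large sieve follows Linnik's method in the form used by Duke and Kowalski [5].

### Notation

The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\ell$ always denotes a prime. Constants in $O(\cdot)$, $\ll$ and $\asymp$ may depend on $n$ and on the fixed parameters $\varepsilon,\kappa,\theta$. The quantities $T$ and $H$ are large in terms of these.

## 2 The minimum suboptimality gap

Let $\delta_{n,d}(T)$ be the least value of $g(\mathbf x^*)-g(\mathbf y)$ over all instances and pairs of designs as in (3), with $n$, $d$ and $T$ given.

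**Theorem 1 (Exact exponent).** *Fix $n\ge2$, an integer $0\le d\le n/2$ and $\varepsilon>0$. For all sufficiently large $T$,*

$$
T^{1-(n-d)^2}\ \le\ \delta_{n,d}(T)\ \le\ T^{1-(n-d)^2+\varepsilon}.
$$

*The upper bound is achieved by instances with $C=0$ in which $m$ and $N$ depend only on $n$.*

The lower bound is a small refinement of the resultant argument in [10], and a version of it holds for every $d$.

**Proposition 1 (Refined resultant bound).** *In the setting of (3),*

$$
g(\mathbf x^*)-g(\mathbf y)\ge T^{\,1-(n-d)\max\{d,\,n-d\}}.
$$

The substance of Theorem 1 is the upper bound, which also limits the choice of smoothing parameter. Say that $\mu>0$ *separates* an instance if $g_\mu(\mathbf y)<g(\mathbf x^*)$ for every non-optimal design $\mathbf y$ with $M(\mathbf y)\succ0$. If instead $g_\mu(\mathbf y)>g(\mathbf x^*)$, the smoothed bound cannot prune any node containing $\mathbf y$, even with an optimal incumbent.

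**Corollary 1 (Separating smoothing parameter).** *Fix $n\ge2$ and $\varepsilon>0$. Every $\mu<T^{1-n^2}/\log n$ separates all instances with trace bound at most $T$. For large $T$, one of these instances is separated by no $\mu\ge T^{1-n^2+\varepsilon}$.*

Corollary 1 concerns the values of $g_\mu$. It does not assert that the maximizers of $g_\mu$ and $g$ differ on this instance.

## 3 From pairs of matrices to design instances

Up to a common shift and a factor of two, any two positive definite integer matrices arise from the two best designs of an instance.

**Proposition 2 (Embedding).** *Let $n\ge2$, and let $U,V$ be positive definite integer matrices of order $n$ and norm at most $H\in\mathbb N$. There is an instance of (1) with $C=0$, trace bound $O(H)$ and $m=2N$ depending only on $n$, with the following property. For some integer $\zeta>0$, two designs have the matrices $2U+\zeta I$ and $2V+\zeta I$, and all other designs have value less than $\zeta$.*

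It therefore suffices to prove a statement about matrices alone.

**Proposition 3 (Close smallest eigenvalues).** *Fix $n\ge2$ and $\varepsilon>0$. For all large $H$ there are positive definite integer matrices $U,V$ of order $n$ and norm at most $H$, with coprime characteristic polynomials, such that*

$$
0<\lambda_1(U)-\lambda_1(V)\le H^{1-n^2+\varepsilon},\qquad \lambda_2(V)-\lambda_1(V)\ge1 .
$$

Suitable characteristic polynomials are easy to find. Let $r$ have degree $n-1$ and constant term $(-1)^n$, and fix an integer $b>1$. Suppose that $t^n+r(t)$ and $t^n+b^nr(t)$ each have $n-1$ roots of order $H$. Their remaining roots then have order $H^{1-n}$ and differ by about $H^{1-n^2}$. The difficulty is to realize both polynomials by symmetric matrices of order exactly $n$.

## 4 Symmetric matrices with prescribed spectrum

Fix $n\ge3$ and $\kappa>0$. We use two families $\mathcal F$ of integer polynomials $p=t^n+c_1t^{n-1}+\dots+c_n$.

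- The *full family* consists of those with $n$ real roots in $[-H,H]$ at mutual distance at least $\kappa H$. For this family put $\nu=\binom{n+1}2$.
- The *unit family* consists of the members of the full family with $c_n=(-1)^n$. For this family put $\nu=\binom n2$.

Since $|c_j|\le\binom njH^j$, each family has $O(H^\nu)$ members. Call $p$ *admissible* if it splits into linear factors over $\mathbb Q_2$ and is not the square of a polynomial modulo any odd prime.

**Theorem 2 (Realization after a small scaling).** *Fix $n\ge3$, $\kappa>0$ and $\varepsilon>0$, and let $\mathcal F$ be either family. For all but $o(H^\nu)$ admissible $p\in\mathcal F$, the polynomial $p$ is irreducible and there is an integer $1\le D\le H^\varepsilon$ such that $D^np(t/D)$ is the characteristic polynomial of a symmetric integer matrix.*

The obstruction to realizing $p$ is the class of the different in a ray class group modulo squares. We cancel this class with two prime ideals of equal, small norm. This requires the group to be small for most $p$.

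For irreducible $p$ with root $\alpha$, let $h_2(p)$ be the number of elements of order at most two in $\operatorname{Pic}(\mathbb Z[\alpha])$, the group of invertible ideal classes.

**Proposition 4 (Average 2-torsion).** *For $n\ge3$, either family $\mathcal F$ and every $\varepsilon>0$,*

$$
\sum_{p\in\mathcal F\text{ irreducible}}h_2(p)\ll H^{\nu+\varepsilon}.
$$

For the full family, sharper averages are known under local conditions [17]. The unit family is smaller by a factor of order $H^n$, so it needs its own argument.

Theorem 2 also determines the exponent in the counting questions of [1, Section 6] in fixed dimension.

**Corollary 2 (Number of spectra).** *Fix $n\ge3$. The symmetric integer matrices of order $n$ with entries in $[-H,H]$ have $H^{n(n+1)/2-o(1)}$ distinct characteristic polynomials. The same estimate holds for the number of distinct eigenvalues.*

## 5 Conclusion

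The exponent $n^2-1$ in the separation bound of [10] is optimal for every $n\ge2$. For $d\le n/2$, the dependence on $d$ improves to exactly $(n-d)^2-1$. These results concern fixed $n$ and large $T$, and for $n-d\ge3$ the instances come from counting rather than from a formula. We do not know whether the factor $T^\varepsilon$ can always be replaced by a constant, or whether Proposition 1 is sharp for $d>n/2$.

## A Proofs of the main results

We rely on the following standard facts. In (F2) and (F3), $\alpha$ is a root of a monic irreducible $p\in\mathbb Z[t]$ and $K=\mathbb Q(\alpha)$.

- **(F1)** A lattice of covolume one in $\mathbb R^n$ with successive minima $s_1^*\le\dots\le s_n^*$ satisfies $\prod s_i^*\asymp1$ and has a basis with $\|e_i\|\ll s_i^*$. The $i$-th minimum of its dual is $\asymp1/s^*_{n+1-i}$ [4, Chapters V, VIII].
- **(F2)** The trace dual of $\mathbb Z[\alpha]$ is $p'(\alpha)^{-1}\mathbb Z[\alpha]$. The trace dual of a fractional $\mathcal O_K$-ideal $L$ is $(\mathfrak dL)^{-1}$, where the different $\mathfrak d$ has norm $|\operatorname{disc}K|$. The group $\operatorname{Pic}(\mathbb Z[\alpha])$ is finite and maps onto the class group of $K$ [14, I.12, III.2].
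- **(F3)** Let $\chi$ be a character of order at most two of the ray class group of $K$ modulo $8$ and all real places. There is $\gamma\in K^\times$ with even valuation at every prime $\mathfrak p\nmid2$, such that $\chi(\mathfrak p)=1$ exactly when $\gamma$ is a square in $K_{\mathfrak p}$ [14, Chapter VI].
- **(F4)** Let $F'/F$ be a quadratic extension of number fields of bounded degree, with character $\psi$. Let $P$ be the product of the rational primes ramified in $F'$. Then $L(s,\psi)$ is entire and is $\ll(P(1+|s|))^{O(1)}$ for $\Re s\ge3/4$. This is the convexity bound [11, Chapter 5] together with the bound on the different [14, III.2].
- **(F5)** A nondegenerate rational quadratic space is determined by its dimension, signature, determinant modulo squares and Hasse invariants. The product of the Hasse invariants over all places is one. For odd $\ell$, all maximal integral lattices in a nondegenerate quadratic space over $\mathbb Q_\ell$ are isometric. There are finitely many isometry classes of positive definite unimodular lattices of each rank [15, §§66, 71, 91, 103].

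### Resultants and the embedding

Proposition 1 follows by using the minimal polynomials of both objective values.

**Proof of Proposition 1.** Let $q_x,q_y$ be the two characteristic polynomials and $q$ their greatest common divisor. Since $g(\mathbf y)$ is not a root of $q_x$, its minimal polynomial divides $q_y/q$ and has degree at most $n-d$. The minimal polynomial of $g(\mathbf x^*)$ divides $q$ or $q_x/q$, so it has degree at most $\max\{d,n-d\}$.

The resultant of these two distinct minimal polynomials is a nonzero integer. It is a product of at most $(n-d)\max\{d,n-d\}$ differences of numbers in $(0,T]$, and one of these differences is the gap. ∎

For Proposition 2 we perturb two tight frames, chosen so that no mixture of them is tight.

**Proof of Proposition 2.** Put $k_0=2n(n+1)$. The matrix $U+nHI$ is diagonally dominant. It is therefore a nonnegative integer combination of $n(n+1)/2$ matrices $\mathbf v\mathbf v^\top$, with $\mathbf v$ of the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$. By the four-square theorem,

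$$
U+nHI=\sum_{k=1}^{k_0}\mathbf u_k\mathbf u_k^\top,\qquad V+nHI=\sum_{k=1}^{k_0}\mathbf v_k\mathbf v_k^\top,
$$

with integer vectors of norm $O(\sqrt H)$.

Fix a primitive Pythagorean triple $a^2+b^2=c^2$ with $0<a<b$ and $c^2\ge2k_0$. Let $F$ be the list consisting of:

- $c^2$ copies each of $a\mathbf e_1+b\mathbf e_2$ and $a\mathbf e_1-b\mathbf e_2$;
- $2(b^2-a^2)$ copies of $c\mathbf e_1$;
- $2b^2$ copies of $c\mathbf e_i$ for each $i\ge3$.

It has $N=2nb^2$ vectors, all of norm $c$. For a sublist $F_1$, write $\Sigma(F_1)=\sum_{\mathbf f\in F_1}\mathbf f\mathbf f^\top$. Then $\Sigma(F)=\phi I$ with $\phi=2b^2c^2$.

Suppose $\Sigma(F_1)$ is a scalar matrix. Then $F_1$ contains the first two vectors equally often, say $j$ times. If it contains $j'$ copies of $c\mathbf e_1$, then $j'c^2=2j(b^2-a^2)$. Since $c$ is coprime to $2(b^2-a^2)$, we get $j\in\{0,c^2\}$. The scalar is $2jb^2$, so comparing traces shows that $F_1$ is empty or all of $F$.

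For nonempty proper sublists $F_1,F_2$, the equation $Q\Sigma(F_2)Q^\top=\Sigma(F_1)$ therefore defines a proper algebraic subset of the connected group $SO(n)$. Rational rotations are dense, so we can fix one, $Q$, that satisfies none of these equations.

Let $\rho$ be a positive multiple of the denominator of $Q$. The experiments are the two lists $\rho F$ and $\rho QF$, modified as follows. In the first list, replace $2k_0$ copies of its first vector $\mathbf f$ by the vectors $\mathbf f\pm\mathbf u_k$. In the second list, do the same using the $\mathbf v_k$. The cross terms cancel, so the two lists give the matrices $2U+\zeta I$ and $2V+\zeta I$, where $\zeta=\phi\rho^2+2nH$.

For $\rho\ge\sqrt H$, every other selection of $N$ experiments has matrix $\rho^2\Phi+O(\rho\sqrt H)$, where

$$
\Phi=\phi I-\Sigma(F_1)+Q\Sigma(F_2)Q^\top
$$

for nonempty proper sublists of equal length. Each of these finitely many matrices $\Phi$ has trace $n\phi$ and differs from $\phi I$. Hence $\lambda_1(\Phi)<\phi$. Taking $\rho\asymp\sqrt H$ with a large enough constant makes all these values less than $\phi\rho^2<\zeta$. ∎

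### Two-torsion in class groups

To prove Proposition 4, we attach many pairs of integer matrices to each ideal class and then count the pairs.

**Proof of Proposition 4.**

*Step 1: lattices.* Let $p\in\mathcal F$ be irreducible, with roots $\alpha_1,\dots,\alpha_n$. Take an invertible ideal $\mathfrak a$ of $\mathbb Z[\alpha]$ whose square has a generator $\gamma$. By (F2), $\mathfrak a$ is its own dual under

$$
\langle y,z\rangle=\operatorname{Tr}_{K/\mathbb Q}\frac{yz}{\gamma\,p'(\alpha)} .
$$

Write $\gamma_i$ for the conjugates of $\gamma$. Embed $K$ in $\mathbb R^n$ by letting $y_i$ be the $i$-th conjugate of $y$ divided by $|\gamma_ip'(\alpha_i)|^{1/2}$. Then $\langle y,z\rangle=\sum_i\pm y_iz_i$, and $\alpha$ acts as $\operatorname{Diag}(\alpha_1,\dots,\alpha_n)$. Thus $\mathfrak a$ has covolume one and is isometric to its Euclidean dual. By (F1), its successive minima satisfy $s_i^*s_{n+1-i}^*\asymp1$.

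Multiplication by $\alpha$ preserves no proper nonzero rational subspace, and it stretches lengths by at most $H$. Hence $s_{i+1}^*\le Hs_i^*$, and in particular $s_1^*\gg H^{-n}$. We choose $\gamma$ so that $s_1^*$ is at most twice its infimum over all generators of $\mathfrak a^2$.

Call $\sigma\in\mathbb R^n$ a *profile* if

$$
\sigma_{n+1-i}=-\sigma_i,\qquad 0\le\sigma_{i+1}-\sigma_i\le1 .
$$

The numbers $\frac12\log_H(s_i^*/s_{n+1-i}^*)$ form a profile. Round it to a fixed $(1/\log H)$-net in the set of profiles. We obtain one of $O((\log H)^n)$ profiles $\sigma$, with $s_i:=H^{\sigma_i}\asymp s_i^*$. It suffices to count the classes belonging to one profile.

*Step 2: Gram matrices.* Start with a basis from (F1), and replace each $e_j$ by $e_j+\sum_{i<j}k_{ij}e_i$ with integers $0\le k_{ij}\le s_j/s_i$. This gives at least

$$
W=\prod_{i<j}s_j/s_i
$$

bases with $\|e_i\|\ll s_i$. To each we attach the symmetric integer matrices

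$$
A_{ij}=\langle e_i,e_j\rangle\ll s_is_j,\qquad B_{ij}=\langle e_i,\alpha e_j\rangle\ll Hs_is_j .
$$

The matrix $A^{-1}B$ represents $\alpha$ on $\mathfrak a$, so $(A,B)$ determines $p$ and the class of $\mathfrak a$. Two bases with the same pair differ by an automorphism that commutes with $\alpha$ and preserves the form. Such a map is multiplication by $\pm1$. Each class therefore produces at least $W/2$ pairs.

There are $O(N_A)$ possible matrices $A$ and $O(N_B)$ possible matrices $B$, where

$$
N_A=\prod_{i\le j}\max\{1,s_is_j\},\qquad N_B=\prod_{i\le j}\max\{1,Hs_is_j\}.
$$

*Step 3: the full family.* Put $\sigma_{il}=\sigma_l-\sigma_i$ and $J=\{(i,l):i<l,\ i+l\le n+1\}$. The numbers $\sigma_i+\sigma_j$ with $i\le j$ sum to zero. Those with $i+j>n$ are nonnegative. The others are the numbers $-\sigma_{il}$ with $(i,l)\in J$, where $l=n+1-j$. Hence

$$
\log_HN_A=\sum_J\sigma_{il},\qquad \log_HN_B=\binom{n+1}2+\sum_J\max\{0,\sigma_{il}-1\}.
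$$

By the symmetry of the profile and by telescoping,

$$
\log_HW=2\sum_J\sigma_{il}-\sum_{i\le n/2}\sigma_{i,n+1-i}=\sum_J(2\sigma_{il}-\sigma_{l-1,l}).
$$

Together these give

$$
\frac{N_AN_B}{W}=H^{\binom{n+1}2-S},\qquad S=\sum_{(i,l)\in J}\big(\min\{1,\sigma_{il}\}-\sigma_{l-1,l}\big). \tag{4}
$$

Every term of $S$ is nonnegative, which proves the proposition for the full family.

For the unit family, it suffices by (4) to show that only $O(N_BH^{S-n+\varepsilon})$ matrices $B$ occur. Here $\det B=\pm1$. Since the roots are separated and have product one, we can number them so that $|\alpha_1|\asymp H^{1-n}$ and $|\alpha_i|\asymp H$ for $i\ge2$.

*Step 4: choosing a row.* Let $B_k$ be $B$ without row and column $k$, and put

$$
\Delta_k=|\det B_k|\,s_k^2/H^{n-1}.
$$

We claim that, for each basis in Step 2, some index $k$ satisfies

$$
s_k\gg1,\qquad \Delta_k\ne0,\qquad \Delta_k^{-1/2}\prod_{i>k}\frac{s_i}{s_k}\ll H^S. \tag{5}
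$$

The matrix with columns $e_i/s_i$ is bounded and has determinant $\pm1$, so its inverse is bounded. The dual basis $e_i^\vee\in\mathfrak a$ with respect to $\langle\cdot,\cdot\rangle$ therefore satisfies $\|e_i^\vee\|\ll1/s_i$. For $z=e_k^\vee$, Cramer's rule gives

$$
|\det B_k|=|(B^{-1})_{kk}|=|\langle z,\alpha^{-1}z\rangle|=\Big|\sum_i\pm z_i^2/\alpha_i\Big|. \tag{6}
$$

Let $c=\lceil n/2\rceil$.

*Case 1: $\sigma_{1,c+1}\ge1$.* Take $k=n$, so that $\|z\|\ll s_1$. If (6) vanished, its first term would be at most the sum of the others in absolute value. This would give

$$
\sum_iz_i^2/|\alpha_i|\ll s_1^2/H .
$$

But $\alpha$ is a unit, so $\gamma\alpha$ also generates $\mathfrak a^2$. The left side is the squared length of $z$ in the embedding attached to $\gamma\alpha$. This contradicts the choice of $\gamma$.

Hence $|\det B_n|\ge1$ and $\Delta_n^{-1/2}\le H^{(n-1)/2-\sigma_n}$. Keeping the terms $(1,l)$ with $l>c$ in (4) and using the symmetry of the profile,

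$$
S\ge\sum_{l>c}(1-\sigma_{l-1,l})\ge\frac12\sum_{l=2}^n(1-\sigma_{l-1,l})=\frac{n-1}2-\sigma_n .
$$

This proves (5).

*Case 2: $\sigma_{1,c+1}<1$.* Write the first coordinate vector of $\mathbb R^n$ as $u=\sum u_ke_k$. Then $u_k=\pm(e_k^\vee)_1\ll1/s_k$, and

$$
\pm1=\langle u,u\rangle=\sum_{j,k}u_ju_kA_{jk}.
$$

Some term with $j\le k$ has absolute value $\gg1$. Since $A_{jk}\ll s_js_k$, this forces $|u_k|\gg1/s_k$. Since $A_{jk}$ is a nonzero integer, it also forces $s_k^2\ge s_js_k\gg1$. The first term in (6) now dominates, so $\Delta_k\gg1$.

We also have $s_k\gg s_{n+1-c}$. This is clear if $k\ge n+1-c$. Otherwise $1\ll s_k\le s_c\le1$, so $s_{n+1-c}=1/s_c\ll1$. Therefore

$$
\prod_{i>k}\frac{s_i}{s_k}=\prod_i\max\Big\{1,\frac{s_i}{s_k}\Big\}\ll\prod_{i>n+1-c}\frac{s_i}{s_{n+1-c}}=\prod_{i<c}H^{\sigma_{ic}} .
$$

For $i<c$, the pair $(i,c+1)$ lies in $J$ and contributes exactly $\sigma_{ic}$ to $S$. This proves (5) again.

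*Step 5: counting the missing row.* Fix $k$ and a matrix $B_k$ that occurs and satisfies (5). Put $D=\det B_k$. Let $w\in\mathbb Z^{n-1}$ be the off-diagonal part of row $k$. The Schur complement formula gives

$$
B_{kk}-w^\top B_k^{-1}w=\pm1/D, \tag{7}
$$

so it suffices to count the vectors $w$.

The group $\mathbb Z^{n-1}/B_k\mathbb Z^{n-1}$ has order $|D|$. If $jw=0$ in this group, then $j\,w^\top B_k^{-1}w$ is an integer, so $D\mid j$ by (7). Thus $w$ generates the group. Any other solution of (7) is congruent to $jw$ for some $j$ with $j^2\equiv\pm1\pmod D$. There are $O(H^\varepsilon)$ such residues $j$. Hence $y=B_k^{-1}w$ lies in one of $O(H^\varepsilon)$ translates of $\mathbb Z^{n-1}$.

Normalize by setting $\hat B=(B_{ij}/(Hs_is_j))_{i,j\ne k}$ and $\hat y_i=y_is_i/s_k$. The matrix $\hat B$ is bounded, and $|\det\hat B|=\Delta_k\gg H^{1-n}$. The entry bounds for $B$, together with (7) and $s_k\gg1$, give

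$$
\|\hat B\hat y\|\ll1,\qquad |\hat y^\top\hat B\hat y|\ll1. \tag{8}
$$

The full normalized matrix $(B_{ij}/(Hs_is_j))_{i,j}$ has singular values $\asymp|\alpha_i|/H$. By interlacing, all but at most two of the eigenvalues $\beta_i$ of $\hat B$ satisfy $|\beta_i|\gg1$. Number the possible exceptions first.

To bound the volume of the region (8), pass to an orthonormal eigenbasis of $\hat B$ and multiply the $i$-th coordinate by $|\beta_i|^{1/2}$. The new coordinates satisfy

$$
v_i\ll1\ \ (i\ge3),\qquad v_1^2\pm v_2^2\ll1,\qquad v_1,v_2\ll H^{n}.
$$

So the region has volume $O(\Delta_k^{-1/2}\log H)$. A unit cube that meets it lies in a region of the same form with larger constants. It is therefore covered by $O(\Delta_k^{-1/2}\log H)$ unit cubes. Each cube contains $O(\prod_{i<k}s_k/s_i)$ of the points $\hat y$ from each translate.

The number of choices for $B_k$ is

$$
\ll N_B\Big/\prod_{i=1}^n\max\{1,Hs_is_k\}\ \le\ N_BH^{-n}\prod_{i=1}^n\frac{s_i}{s_k},
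$$

where we used $\prod s_i=1$. By (5), each choice extends in

$$
\ll H^\varepsilon(\log H)\,\Delta_k^{-1/2}\prod_{i<k}\frac{s_k}{s_i}\ \ll\ H^{S+2\varepsilon}\prod_{i=1}^n\frac{s_k}{s_i}
$$

ways. The product of the two bounds is $N_BH^{S-n+2\varepsilon}$. Since $\varepsilon$ is arbitrary, this completes the proof. ∎

### Small prime ideals and symmetric matrices

Throughout this part, $X=H^\theta$ with $0<\theta\le1/4$ fixed. The first lemma describes a typical member of $\mathcal F$.

**Lemma 1 (Typical factorization).**

*(a) All but $O(H^\nu\log X/X)$ members of $\mathcal F$ have Galois group $S_n$ and split into distinct linear factors modulo $\gg X/\log X$ primes in $(X,2X]$.*

*(b) Uniformly in the squarefree integer $D$, only $O(H^\nu\log X/X)$ members of $\mathcal F$ have discriminant in $D\mathbb Q^{\times2}$.*

**Proof.** Choose $p$ uniformly from the box $|c_j|\le\binom njH^j$, with $c_n=(-1)^n$ in the unit case.

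Modulo a large prime $\ell$, each squarefree factorization type $(d_1,\dots,d_r)$ has density $\gg1$. To see this in the unit case, take the $\gg\ell^{n-1}$ tuples in $\prod_i\mathbb F_{\ell^{d_i}}^\times$ whose norms have product one. For each tuple, multiply the characteristic polynomials of its entries. Every polynomial arises $O(1)$ times, and only $O(\ell^{n-2})$ have discriminant zero. In the full case, drop the norm condition.

Now prescribe a type for each of the $P\asymp X/\log X$ primes in $(X,2X]$. Modulo a product of two of them, $p$ is uniformly distributed up to total variation $O(X^2/H)$. The number of primes at which $p$ has the prescribed type therefore has mean $\gg P$ and variance $\ll P+P^2X^2/H\ll P$. By Chebyshev's inequality, this number is $\gg P$ except with probability $O(1/P)$.

For (a), apply this to each type in turn. The Galois group then meets every conjugacy class of $S_n$, so it equals $S_n$.

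For (b), prescribe an odd cycle type when $(D/\ell)=1$ and an even one otherwise. The sign of the type of a squarefree reduction is $(\operatorname{disc}p/\ell)$. A polynomial with discriminant in $D\mathbb Q^{\times2}$ thus never has the prescribed type. ∎

The next lemma will ensure that the $L$-functions in the large sieve have no pole.

**Lemma 2 (Independence).** *Let $K=\mathbb Q(\alpha)$ and $K'=\mathbb Q(\alpha')$ have degree $n\ge3$. Suppose their normal closures have group $S_n$ and different quadratic subfields. Let $\gamma\in K^\times$ and $\gamma'\in K'^\times$, and denote conjugates by subscripts. If $\gamma_1\gamma_2\gamma_1'\gamma_2'$ is a square in $\mathbb Q(\alpha_1,\alpha_2,\alpha_1',\alpha_2')$, then $\gamma\in\mathbb Q^\times K^{\times2}$.*

**Proof.** Every proper normal subgroup of $S_n$ lies in $A_n$. Hence the normal closures $\tilde K,\tilde K'$ intersect in $\mathbb Q$, and $\tilde K\tilde K'$ has group $S_n\times S_n$.

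Applying the first factor shows that $\gamma_i\gamma_j\gamma_1'\gamma_2'$ is a square in $\tilde K\tilde K'$ for all $i\ne j$. Multiply over the three pairs in $\{1,2,3\}$. It follows that $\gamma_1'\gamma_2'$, and hence every $\gamma_i\gamma_j$, is a square in $\tilde K\tilde K'$.

The only quadratic extension of $\tilde K$ inside $\tilde K\tilde K'$ is generated by $\sqrt{D'}$, where $D'=\operatorname{disc}K'$. So the conjugate numbers $\gamma_i\gamma_j$ either all lie in $\tilde K^{\times2}$ or all lie in $D'\tilde K^{\times2}$. The product over the same three pairs rules out the second case.

Thus $\omega_{12}:=\sqrt{\gamma_1\gamma_2}$ lies in $\tilde K$, and likewise $\sqrt{\gamma_1'\gamma_2'}$ lies in $\tilde K'$. Their product is fixed by the pointwise stabilizer of $\alpha_1,\alpha_2$ in the first factor. Therefore $\omega_{12}\in\mathbb Q(\alpha_1,\alpha_2)$.

Let $\omega_{ij}$ be the conjugates of $\omega_{12}$. For distinct $i,j,k$ we have $\omega_{ij}\omega_{jk}=\pm\gamma_j\omega_{ik}$. By 3-transitivity the sign is constant. After replacing $\omega$ by $-\omega$ if necessary, it is positive. Multiplying the relations for $(i,j,k)$ and $(j,i,k)$ gives $\omega_{ij}=\omega_{ji}$. With $\omega_{ii}=\gamma_i$, it follows that $\omega_{ij}=z_iz_j$ for all $i,j$, where $z_j=\omega_{1j}/\sqrt{\gamma_1}$.

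Choose $u\in K$ with $\sum u_iz_i\ne0$. By Galois invariance, $\sum u_iu_j\omega_{ij}$ is a nonzero rational number, and $\sum u_j\omega_{1j}\in\mathbb Q(\alpha_1)$. The identity

$$
\Big(\sum_ju_j\omega_{1j}\Big)^2=\gamma_1\sum_{i,j}u_iu_j\omega_{ij}
$$

finishes the proof. ∎

For irreducible $p\in\mathcal F$, let $G_p$ be the ray class group in (F3) modulo squares. Call a character $\chi$ of $G_p$ *rational* if its element $\gamma$ can be chosen in $\mathbb Q$. For $\ell\nmid2\operatorname{disc}p$, put

$$
b_\chi(\ell)=\sum_{\mathfrak p_1\ne\mathfrak p_2}\chi(\mathfrak p_1\mathfrak p_2),
$$

summed over ordered pairs of prime ideals of norm $\ell$. Put $b_\chi(\ell)=0$ at the other primes, and let $Z_\chi=\sum_{X<\ell\le2X}b_\chi(\ell)$.

**Lemma 3 (Large sieve).** *There is $\eta=\eta(n,\theta)>0$ such that only $O(H^\nu X^{-1/3})$ members of $\mathcal F$ with group $S_n$ have a non-rational character with $|Z_\chi|>X^{1-\eta}$.*

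**Proof.** Take such polynomials $p_1,\dots,p_r$ whose discriminants lie in distinct square classes, with one such character $\chi_j$ for each. By Lemma 1(b), it suffices to prove $r\ll X^{1/2}(\log H)^{O(1)}$. Extend $b_j=b_{\chi_j}$ to a multiplicative function supported on squarefree integers.

Fix $i\ne j$, and use the notation of Lemma 2 for these two polynomials and characters. By that lemma, $\sqrt{\gamma_1\gamma_2\gamma_1'\gamma_2'}$ generates a quadratic extension of $F=\mathbb Q(\alpha_1,\alpha_2,\alpha_1',\alpha_2')$. Let $\psi$ be its character. Only primes dividing $2\operatorname{disc}p_i\operatorname{disc}p_j$ ramify in this extension over $\mathbb Q$.

For every other $\ell$, the primes of $F$ of norm $\ell$ correspond to embeddings $F\to\mathbb Q_\ell$. The Galois group is $S_n\times S_n$, so an embedding is a choice of an ordered pair of distinct roots in $\mathbb Q_\ell$ for each polynomial. By (F3), the coefficient of $\ell^{-s}$ in $L(s,\psi)$ is therefore $b_i(\ell)b_j(\ell)$. Hence

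$$
\sum_{v\ge1}b_i(v)b_j(v)v^{-s}=L(s,\psi)E(s).
$$

The Euler factors of $E$ are $1+O(\ell^{-2\Re s})$, apart from $O(\log H)$ bounded factors. Thus $E$ is holomorphic and $\ll H^{O(1)}$ for $\Re s\ge3/4$. Apply Mellin inversion and move the contour to $\Re s=3/4$. By (F4), there is a constant $a=a(n)$ such that

$$
\sum_vb_i(v)b_j(v)e^{-v/Y}\ll Y^{3/4}H^a\qquad(i\ne j,\ Y\ge2). \tag{9}
$$

For $i=j$, the sum is $\ll Y(\log Y)^{O(1)}$, because $|b_j(\ell)|\le n^2$.

Fix an integer $k\ge(4a+4)/\theta$, and set $Y=X^k$ and $\eta=1/(4k)$. The right side of (9) is then at most $Y/H$. Let $\mathcal V$ be the set of products of $k$ distinct primes in $(X,2X]$. It has $O(Y)$ elements, each at most $2^kY$. Expanding the $k$-th power gives

$$
Z_{\chi_j}^k=k!\sum_{v\in\mathcal V}b_j(v)+O(X^{k-1}).
$$

So $|\sum_{\mathcal V}b_j(v)|\gg YX^{-1/4}$ for each $j$. With suitable signs $\epsilon_j=\pm1$, the Cauchy–Schwarz inequality yields

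$$
r^2Y^2X^{-1/2}\ll Y\sum_ve^{-v/Y}\Big(\sum_j\epsilon_jb_j(v)\Big)^2\ll rY^2(\log H)^{O(1)}+r^2Y^2/H .
$$

The last term is negligible compared with the left side, and the bound on $r$ follows. ∎

We can now cancel the class of the different and build the matrix from a trace form.

**Proof of Theorem 2.** Take $\theta=\min\{\varepsilon/2,1/4\}$. Discard the exceptions in Lemmas 1(a) and 3, and all $p$ with $h_2(p)>X^{\eta/2}$. By Proposition 4, this removes $o(H^\nu)$ polynomials. Let $p$ be a remaining admissible polynomial.

The map from the ray class group to the class group has kernel of order at most $16^n$. By (F2), $|G_p|\le16^nh_2(p)\ll X^{\eta/2}$.

Consider a rational character $\chi$, with $\gamma$ a squarefree integer. If an odd prime $\ell$ divided $\gamma$, then (F3) would make every ramification index $e_{\mathfrak p}$ above $\ell$ even. Modulo $\ell$, the polynomial $p$ is the product of the characteristic polynomials of $\alpha$ on $\mathcal O_K/\mathfrak p$, raised to the powers $e_{\mathfrak p}$. It would thus be a square, contrary to admissibility.

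So $\gamma\in\{\pm1,\pm2\}$, and $\chi$ is the Jacobi symbol of $\gamma$ evaluated at the norm. The prime $2$ splits completely in the totally real field $K$, so $\mathfrak d$ has norm $\operatorname{disc}K\equiv1\pmod 8$. It follows that $\chi(\mathfrak d)=1$ and $Z_\chi=Z_1$, where $Z_1\gg X/\log X$ by Lemma 1(a).

Summing over all characters of $G_p$, we obtain

$$
\sum_\chi\chi(\mathfrak d)Z_\chi\ \ge\ Z_1-|G_p|X^{1-\eta}\ >\ 0 .
$$

By orthogonality, there are prime ideals $\mathfrak p_1,\mathfrak p_2$ of the same prime norm $\ell\le2X$ such that

$$
\mathfrak p_1\mathfrak p_2=\xi\,\mathfrak d\,L^2 .
$$

Here $L$ is a fractional ideal, and $\xi$ is totally positive and congruent to $1$ modulo $8$ at every prime above $2$.

Equip $K$ with the positive definite form $\operatorname{Tr}(\xi yz)$. By (F2), the dual of $L$ is $(\mathfrak p_1\mathfrak p_2)^{-1}L$. So $L$ is an integral lattice of determinant $\ell^2$. The Hasse invariants of the form are as follows.

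- At $2$, we have $K\otimes\mathbb Q_2=\mathbb Q_2^n$, and $\xi$ is a square in each factor. The form is a sum of $n$ squares, so its invariant is one.
- At odd primes other than $\ell$, the lattice is unimodular, so the invariant is one.
- At the real place, the invariant is one by positivity.
- At $\ell$, it is then one by the product formula.

The determinant is a square, so by (F5) the space $K$ is isometric to the standard space $\mathbb Q^n$.

Enlarge $L$ at $\ell$ to a maximal integral lattice. Since $\mathbb Z_\ell^n$ is maximal, (F5) shows that the result $L'$ is unimodular. It contains $L$ with index $\ell$. There are finitely many possibilities for $L'$ up to isometry. We can therefore identify $K$ isometrically with $\mathbb Q^n$ so that

$$
c_0\mathbb Z^n\subseteq L'\subseteq c_0^{-1}\mathbb Z^n,
$$

where the positive integer $c_0$ depends only on $n$.

Multiplication by $\alpha$ is self-adjoint and preserves $L$, and $L\supseteq c_0\ell\,\mathbb Z^n$. With $D=c_0^2\ell\le H^\varepsilon$, multiplication by $D\alpha$ is thus a symmetric integer matrix. Its characteristic polynomial is $D^np(t/D)$. ∎

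### Close eigenvalues and the main theorem

It remains to find enough admissible polynomials of the shape described in Section 3. Large primes are handled as in Ekedahl's sieve [6].

**Lemma 4 (Admissible pairs).** *For $n\ge3$ there are $\kappa>0$ and an integer $b>1$ with the following properties.*

*(a) For $\gg H^{\binom n2}$ integer polynomials $r$ of degree $n-1$, both $p=t^n+r(t)$ and $q=t^n+r(bt)$ are admissible members of the unit family with positive roots.*

*(b) The full family has $\gg H^{\binom{n+1}2}$ admissible members.*

**Proof.** The polynomial $\prod_{i=1}^n(t-3^{2i-n-1})\in\mathbb Z_2[t]$ has distinct roots and constant term $(-1)^n$. By Hensel's lemma, there is $k\ge1$ such that every monic polynomial of degree $n$ congruent to it modulo $2^k$ splits over $\mathbb Q_2$. Impose this congruence on $p$, and take $b=1+2^kn$. Then $q$ satisfies the same congruence.

Let $r^\circ=-\tau\,t(t-1)\cdots(t-n+2)$. For large $\tau$, sign changes show that $t^n+r^\circ(t)$ and $t^n+b^nr^\circ(t)$ each have a simple root at zero and $n-1$ distinct positive roots. The same then holds for $t^n+r^\circ(bt)$. Replacing $r^\circ(t)$ by $\Lambda^{-n}r^\circ(\Lambda t)$ for a large $\Lambda$, we may assume that all these roots are less than one.

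Require the coefficients of $H^{-n}r(Ht)$ to lie in a small fixed box around those of $r^\circ$, and set $c_n=(-1)^n$. For a suitable $\kappa$, both $p$ and $q$ then belong to the unit family and have $n-1$ positive roots. Their remaining roots are positive too, since each product of roots is one. Together with the congruence, this leaves $\asymp H^{\binom n2}$ choices of $r$. If $n$ is odd, $p$ and $q$ are admissible for all of them.

Now let $n\ge4$ be even. Modulo an odd prime $\ell$, a proportion at most $2\ell^{-n/2}\le2\ell^{-2}$ of the monic polynomials of degree $n$ with constant term one are squares. If $\ell\nmid b$, the map $p\mapsto q$ permutes these polynomials. If $\ell\mid b$, then $q\equiv t^n+1$ is squarefree, because $\ell\nmid n$. The odd primes $\ell\le\log^2H$ therefore exclude a proportion at most

$$
4\sum_{j\ge3\text{ odd}}j^{-2}+o(1)=\frac{\pi^2}2-4+o(1)<0.94 .
$$

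For larger primes, fix $c_1,\dots,c_{n/2}$ and $c_n$. These determine the unique monic $f\in\mathbb Z[\tfrac12][t]$ with $\deg(p-f^2)<n/2$. If $p$ is a square modulo $\ell$, then $p\equiv f^2\pmod\ell$.

The number $f(0)^2-c_n$ vanishes for at most two values of $c_{n/2}$ when the other coefficients are fixed. Otherwise its numerator has $O(\log H)$ prime factors. Each factor $\ell>\log^2H$ excludes at most one residue class of $c_{n-1}$ modulo $\ell$. So the large primes exclude a proportion $O(1/\log H)$. The same argument applies to $q$, which proves (a).

For (b), let $c_n$ vary as well, subject to the same box and congruence conditions, and apply these estimates to $p$ alone. ∎

Theorem 2 now realizes both members of one such pair.

**Proof of Proposition 3.** Let $n\ge3$ and fix a small $\varepsilon'>0$. The maps $r\mapsto p$ and $r\mapsto q$ in Lemma 4(a) are injective. For large $H$, we can therefore choose $r$ so that Theorem 2 applies to both polynomials. Let $U_0,V_0$ be the resulting matrices, with scaling factors $D_1,D_2\le H^{\varepsilon'}$.

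The roots of $\tilde q(t)=b^nq(t/b)=t^n+b^nr(t)$ are $b$ times those of $q$. Let $\alpha$ and $\beta$ be the smallest roots of $p$ and $\tilde q$. Both are $\asymp H^{1-n}$, and all other roots are $\asymp H$. Since $r(\alpha)=-\alpha^n$,

$$
|\alpha-\beta|\,H^{n-1}\asymp|\tilde q(\alpha)|=(b^n-1)\alpha^n\asymp H^{-n(n-1)}.
$$

Thus $|\alpha-\beta|\asymp H^{1-n^2}$. A common root of $p$ and $\tilde q$ would satisfy $t^n=0$, so the two polynomials are coprime.

The eigenvalues of $D_2U_0$ and $bD_1V_0$ are $D_1D_2$ times the roots of $p$ and $\tilde q$, respectively. These matrices are positive definite and have norm at most $bH^{1+2\varepsilon'}$. Their smallest eigenvalues differ by a nonzero amount $O(H^{1-n^2+2\varepsilon'})$, and each has $\lambda_2-\lambda_1\gg H$. Call them $U,V$ in the appropriate order. Replacing $H$ by $H^{1/(1+3\varepsilon')}$ and taking $\varepsilon'$ small proves the claim.

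For $n=2$, take an integer $h\asymp\sqrt H$ with $16h^2+24\le H$, and use

$$
\begin{pmatrix}10&10h\\10h&10h^2+5\end{pmatrix},\qquad\begin{pmatrix}4&8h\\8h&16h^2+20\end{pmatrix}.
$$

Their characteristic polynomials are $t^2+5r(t)$ and $t^2+8r(t)$, where $r(t)=10-(2h^2+3)t$. The same calculation gives a gap $\asymp H^{-3}$. ∎

Padding this pair and embedding it in a design problem gives the main theorem.

**Proof of Theorem 1.** The lower bound is Proposition 1, since $d\le n-d$.

For the upper bound, take $U,V$ of order $n-d$ from Proposition 3, with $H$ an integer. If $n-d=1$, take $U=(2)$ and $V=(1)$ instead. The characteristic polynomials of $U\oplus(H+1)I_d$ and $V\oplus(H+1)I_d$ have a greatest common divisor of degree exactly $d$.

Proposition 2 turns these matrices into the optimal and second-best designs of an instance with trace bound $O(H)$. The common shift and scaling preserve $d$, and the gap is $2(\lambda_1(U)-\lambda_1(V))$. Choose $H\asymp T$ so that the trace bound is at most $T$, and use $\varepsilon/2$ in Proposition 3. ∎

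The same instance, with $d=0$, limits the smoothing parameter.

**Proof of Corollary 1.** The first statement follows from (2) and (3).

For the second, take the instance just constructed, with gap $\delta\le T^{1-n^2+\varepsilon/2}$; we may assume $\varepsilon\le1$. Its second-best design $\mathbf y$ has $\lambda_2-\lambda_1\ge1$. For $\mu_0=2\delta/\log n$ and large $T$,

$$
g_{\mu_0}(\mathbf y)\ge g(\mathbf y)+2\delta-\mu_0\log\big(1+(n-1)e^{-1/\mu_0}\big)>g(\mathbf y)+\delta=g(\mathbf x^*).
$$

By the power mean inequality, $g_\mu(\mathbf y)$ is nondecreasing in $\mu$. So no $\mu\ge\mu_0$ separates the instance, and $\mu_0\le T^{1-n^2+\varepsilon}$ for large $T$. ∎

Finally, the count of spectra uses the full family.

**Proof of Corollary 2.** Put $\nu=n(n+1)/2$. The $j$-th coefficient of the characteristic polynomial is $O(H^j)$, which gives the upper bound $O(H^\nu)$ for both counts.

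By Lemma 4(b) and Theorem 2, there are $\gg H^{\nu-\varepsilon}$ irreducible polynomials realized with the same $D\le H^\varepsilon$. The corresponding matrices have entries at most $H^{1+\varepsilon}$ in absolute value. Their characteristic polynomials are distinct and irreducible, so their spectra are disjoint. Replace $H$ by $H^{1/(1+\varepsilon)}$ and let $\varepsilon$ tend to zero. ∎
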